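# Order-Optimal Target Tracking Strategies for State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a speed-limited robot that tracks an isotropic Gaussian random walk in the plane, starting at the target's position. The variance of its position measurements grows linearly with the distance to the target, up to a saturation range. We determine the smallest mean-square error attainable by any closed-loop policy and any estimator, up to absolute constant factors. The result holds for all horizons beyond an explicit transient. It covers all parameter values, except when the saturation range is within a constant factor of an explicit critical length.

Below the critical length, a parked robot is order-optimal. Above it, the optimal error is the smaller of two explicit quantities. One is attained by chasing the estimate of a linear filter. The other is attained by locating the target from the size of the noise. This second strategy can beat the Kalman filter by an unbounded factor, whichever planner the filter is paired with. We also give a regime in which three robots beat one by an unbounded factor.

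## I. Introduction

A robot that follows a moving target must estimate where the target is and decide where to measure next. The two tasks are coupled when the sensor's accuracy depends on its distance from the target. Zhang and Tokekar [1] studied a basic model of this kind, in which the measurement variance at distance $d$ is
$$R(d)=\delta_1^2+\kappa\min\{d,B\}.$$
They estimate the target with a Kalman filter and choose the robot's moves by searching a minimax tree. The tree remains exponential in the horizon after pruning.

This leaves open how small the error can be and what kind of policy attains it. The difficulty is that the posterior is not Gaussian. A widely scattered measurement is evidence that the target is far away, and the Kalman filter ignores this evidence. The evidence is also hard to use: it gives no direction, it produces false alarms, and it vanishes beyond the range $B$.

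Our main contribution is to answer the question up to absolute constants for a random-walk target. Choose the unit of length so that the target's steps have covariance $I$. Let $s$ be the robot's speed and $\ell=\max\{1,1/s\}$. Two quantities govern the problem:
$$K\asymp 1+\delta_1+\min\left\{\sqrt{\kappa B},\ \sqrt{\kappa\ell}+\kappa^{2/3}\right\},\qquad V=\ell^2+\frac{\delta_1^2}{\kappa}.\tag{1}$$
There are absolute constants $c_*$ and $C_*$ such that, at every horizon $T\ge K+\ell^2$, the optimal mean-square error is of order

- $K$, if $B^2\le c_*V$;
- $\min\{K,V\}$, if $B^2\ge C_*V$.

The policies that attain these bounds need no search tree and no discretization of the measurements. Note that $V$ does not change when $R$ is multiplied by a constant. Above the critical range, the error therefore stays bounded as the sensor becomes arbitrarily noisy.

Section II discusses earlier work, and Section III states the problem. Section IV presents the policies, and Section V gives the matching lower bounds. Section VI draws consequences for Kalman filtering and for teams. Section VII lists what remains open. Proofs are in the appendix.

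## II. Related Work

Vitus et al. [2] showed how to prune the search tree for sensor scheduling in linear Gaussian systems. Atanasov et al. [3] applied such pruning to mobile sensors. Zhang and Tokekar extended the approach to state-dependent noise [1] and to adversarial targets [4]. These works optimize the covariance reported by a Kalman filter. We optimize the actual error over all estimators.

It is known that a state-dependent variance carries information. Spinello and Stilwell [5] use it in a generalization of the extended Kalman filter, and Huang et al. [6] include it in Cramér–Rao bounds for static localization. Closest to our work, Ding et al. [7] study a scalar system observed through multiplicative noise. They prove that nonlinear controllers can outperform linear ones, and that no controller succeeds if the system is too unstable. Their model has no speed limit or saturation range. We know of no earlier matching upper and lower bounds for the model of [1].

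Kaspi et al. [8] study search with noise that depends on the size of the queried region. Klein and Suri [9] study pursuit with worst-case errors proportional to distance. McCulloch and Nahum [10] argue, by renormalization and simulation, that a plane-filling array of arbitrarily weak sensors can track a diffusing target. The proof of Theorem 4 shows that one weak local sensor cannot, however fast it moves.

We use four classical ideas: zooming from quantized control [11], sequential testing [12], lower bounds by perturbation of the signal path [13], and Nash's Fourier-splitting argument [14].

## III. Problem Formulation

The target $X_t$ and the robot $r_t$ lie in $\mathbb R^2$ and start at $X_0=r_0=0$. They move according to
$$X_{t+1}=X_t+v_t,\qquad |r_{t+1}-r_t|\le s.$$
With $d_t=|X_t-r_t|$, the measurement is
$$Z_t=X_t+\sqrt{R(d_t)}\,\xi_t .$$
All $v_t$ and $\xi_t$ are independent $N(0,I)$ vectors. This is the model of [1] with identity transition and measurement matrices, isotropic process noise, and a disc of control inputs. In the notation of [1], $\kappa=\delta_2^2\mathcal C/\mathcal B$.

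We allow any $\delta_1\ge0$, $\kappa>0$, $s>0$ and $0<B\le\infty$. Put
$$\theta=\delta_1^2/\kappa,\qquad R_\infty=\kappa(\theta+B),\qquad V=\ell^2+\theta .$$
The function $R(d)$ is nondecreasing and $R(d)/d$ is nonincreasing. Hence there is a unique $K\ge1$ with
$$K^2=1+R(\sqrt K+\ell).\tag{2}$$
Solving (2) for each branch of the minimum in $R$ gives (1). The equation says that a linear filter has error of order $\sqrt R$, while the robot trails the target by about $\sqrt K+\ell$.

**Problem:** Choose $r_{t+1}$ and an estimate $\hat X_{t+1}$ as functions of $Z_0,\dots,Z_t$ and an independent random seed. Determine
$$J_T=\inf\ \mathbb E|X_T-\hat X_T|^2 .$$

As in the Riccati recursion of [1], this is a one-step prediction error, so $J_T\ge2$ for $T\ge 1$. Unlike [1], we average over the noise.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

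## IV. Closed-Loop Control Policies

Each policy below uses its own sufficiently large absolute constant $\Lambda$.

### A. Chasing a linear estimate

The first policy uses the filter
$$\hat X_{t+1}=\hat X_t+(Z_t-\hat X_t)/K,\qquad \hat X_0=0.\tag{3}$$
Time is divided into blocks of $\lceil\Lambda(\sqrt K+\ell)^2\rceil$ steps. In each block the robot drives at speed $1/\ell$ toward the estimate held at the start of the block, and stops if it arrives.

**Theorem 1 (Linear Tracking).** *This policy satisfies $\sup_t\mathbb E|X_t-\hat X_t|^2\lesssim K$.*

### B. Reading the noise level

The second policy uses only the magnitudes $|Z_t-r_t|$. Let
$$a=\Lambda\sqrt V,\qquad N=\lceil\Lambda V\rceil,\qquad S=R(a)+a^2,$$
and assume $2a\le B$. At distance $d$, the statistic $\exp(-|Z_t-r_t|^2/(2S))$ has mean
$$\mu(d)=\frac{S}{S+R(d)}\exp\left(-\frac{d^2}{2(S+R(d))}\right).$$
In a *test*, the robot stands still for $N$ steps and averages this statistic. The test is positive if the average is at least $(\mu(a)+\mu(2a))/2$.

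To describe the policy, measure lengths in units of $10a$. A *look* at $y$ performs a test at every point of a fixed $1/20$-net of the unit disc about $y$. It returns the first positive point, if there is one. The robot starts at $y$ and finishes at the returned point, or at $y$ if none is returned.

Time is divided into *periods* of a fixed length $O(\Lambda V)$. Since $a\ell\le\Lambda V$, this is long enough for one look or one move of length at most 1.

### C. Recovering a lost target

Looks give false alarms at a constant rate, so a wide search meets many of them. Lengthening the tests does not help, because the target moves away. Instead, the robot checks an alarm by trying to track from it, using the same algorithm recursively. Below, $M$ is a large absolute integer and $e_1,e_2$ are the coordinate vectors.

**Algorithm 1**

*Track$(y)$.*

1. Set $k=0$.
2. Call Scan$_k(y)$.
3. If it returns a point, replace $y$ by that point and $k$ by $\max\{k-1,0\}$. Otherwise replace $k$ by $k+1$. Go to step 2.

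*Scan$_0(y)$* is one look at $y$.

*Scan$_k(y)$*, for $k\ge1$, uses $\rho=2^k$ and $n=\lceil\rho/10\rceil$. It consists of $M\rho$ *passes*, each padded to $20\rho$ periods. A pass runs as follows.

1. Draw $z$ uniformly from $y+[-4\rho,4\rho]^2$. For $i=1,\dots,\rho$, schedule a look at $y_i=z+ie_1$ in period $7\rho+4i$.
2. If look $i$ returns a point, *launch* a confirmation by running a new copy of Track from that point. Count as *hits* the launching look and each call of Scan$_0$ by that copy which returns a point.
3. Count periods from the launching look, inclusive. After each period, accept if there are $n$ hits. Reject, interrupting all nested calls, if the number of periods exceeds twice the number of hits.
4. On acceptance, wait until the scan's time is over and return the point of the last hit.
5. On rejection after $m$ periods, resume the schedule at look $i+m$. When no looks remain, go back to $y$.

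The robot runs Track$(0)$. Its estimate is the current centre $y$ of this outermost copy.

The schedule is feasible, since a rejection and the trip to look $i+m$ take at most $3m$ periods. A confirmation lasts at most $2n-1$ periods, and the robot stays within $8\rho$ of $y$.

The recursion is well founded. A confirmation inside Scan$_k$ runs Track for at most $2(n-1)\le\rho/5$ periods, whereas Track needs at least $\rho^2/4$ periods to reach index $k$.

**Theorem 2 (Tracking from the Noise Level).** *There is an absolute constant $C_*$ such that, if $B^2\ge C_*V$, Algorithm 1 satisfies*
$$\sup_t\mathbb E|X_t-\hat X_t|^2\lesssim V,\qquad \sup_t\mathbb E\,d_t^8\lesssim V^4,$$
*in the original units.*

## V. Error Analysis

We now bound the error of every policy and estimator from below.

**Theorem 3 (General Lower Bound).** *If $T\ge K+\ell^2$, then $J_T\gtrsim\min\{K,V\}$.*

When the robot is slow, the proof rotates the target's path about the robot. This leaves every distance, and so every noise variance, unchanged. Otherwise the proof translates the path.

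If the range $B$ is short, the bound $V$ is no longer attainable in general.

**Theorem 4 (Short Range).** *There is an absolute constant $c_*>0$ such that, if $B^2\le c_*V$ and $T\ge K+\ell^2$, then*
$$J_T\gtrsim K\asymp1+\sqrt{R_\infty}.$$

A parked robot attains this order by using (3) with gain $1/(1+\sqrt{R_\infty})$. Together, Theorems 1–4 give the main result.

**Theorem 5 (Optimal Tracking Error).** *For all parameter values and all $T\ge K+\ell^2$,*
$$J_T\asymp\begin{cases}1+\sqrt{R_\infty},&B^2\le c_*V,\\[2pt] \min\{K,V\},&B^2\ge C_*V.\end{cases}$$
*In the remaining window, $\min\{K,V\}\lesssim J_T\lesssim K$. The upper bounds are attained by policies that do not depend on $T$.*

The window contains a real transition. Fix $\theta$, $s$ and $B$, and let $\kappa\to\infty$. The long-run error grows like $\sqrt\kappa$ below the window and stays bounded above it.

## VI. Consequences

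### A. Comparison with the Kalman filter

In our setting the filter of [1] has gain $g_t$ and covariance $\sigma_tI$, where
$$g_t=\frac{\sigma_t}{\sigma_t+\hat R_t},\qquad \sigma_{t+1}=1+\frac{\sigma_t\hat R_t}{\sigma_t+\hat R_t},\qquad\sigma_0=0.$$
Here $\hat R_t$ is $R$ evaluated at the predicted distance. We also allow it to be evaluated at the true distance.

**Theorem 6 (Kalman Gap).** *Let $\delta_1>0$ and $B<\infty$. Under every motion policy, this filter satisfies*
$$\liminf_{t\to\infty}\mathbb E|X_t-\hat X_t|^2\ge\frac{\delta_1^2}{1+\sqrt{R_\infty}}.$$

Fix $\theta>0$, $s$ and a finite $B$ with $B^2\ge C_*V$. This lower bound grows like $\sqrt\kappa$, while $J_T$ stays bounded. No amount of lookahead closes the gap.

### B. Slowly moving targets

Suppose the target's steps have covariance $qI$. Rescale lengths by $\sqrt q$ and let $q\to0$ with the other parameters fixed. Theorem 5 gives a long-run error of order
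$$\sqrt q\,\min\{\delta_1,\delta_1^2/\kappa\}\quad\text{if }\delta_1>0,\qquad\qquad q\quad\text{if }\delta_1=0.$$
The error is thus quadratic in the noise floor $\delta_1$ once $\delta_1<\kappa$. With no noise floor, the sensor is within a constant factor of a perfect one.

### C. Teams

**Theorem 7 (Three Robots).** *Let $\delta_1=0$, $B=\infty$ and $\kappa\ge\ell^3$. One robot has long-run optimal error of order $\ell^2$. Three robots that start at $0$, $\ell e_1$ and $\ell e_2$, have independent measurement noises, and share their measurements attain error $O(\ell)$ at all times.*

## VII. Conclusion

We determined the optimal error for tracking a planar random walk with the sensor of [1], up to absolute constants and outside a constant-factor window of saturation ranges. Depending on the parameters, it is order-optimal to stay parked, to chase a linear estimate, or to read the noise level.

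Our constants are large and have not been optimized, so tree search may still give useful constant-factor gains. We have not located the transition inside the window. Other open cases include targets with inertia, variances that grow faster than linearly, and the optimal error of a general team.

## Appendix

### Proof of Theorem 1

Fix $T$. Let $E_t=X_t-\hat X_t$, $w=\sqrt K+\ell$ and $\Delta=\max_{t\le T}\|d_t\|_2/w<\infty$. We have $R(d)\le R(w)(1+d/w)\le K^2(1+d/w)$ and
$$E_{t+1}=(1-1/K)E_t+v_t-\sqrt{R(d_t)}\,\xi_t/K .$$
The Burkholder and Minkowski inequalities give
$$\|E_t\|_4^2\lesssim K(1+\Delta),\qquad t\le T.\tag{4}$$

Let $D_k$ and $F_k$ be the values of $d_t$ and $|E_t|$ at the start of block $k$. Let $\chi_k$ be the target's largest displacement during that block. The robot can travel at least $h=\Lambda w$ in a block.

Consider the robot's distance to the target's position at the start of the block. While this distance exceeds $2F_k$, the robot heads within $30^\circ$ of that position. Therefore
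$$D_{k+1}\le\max\{2F_k,\ D_k-h/2\}+\chi_k .$$
Iterating,
$$D_k\le\max_{1\le j\le k}\Big(2F_{k-j}-\tfrac{(j-1)h}{4}\Big)_+ +\max_{1\le j\le k}\Big(\sum_{i=1}^j\chi_{k-i}-\tfrac{(j-1)h}{4}\Big)_+ .$$

The $\chi_k$ are i.i.d. with Gaussian tails on the scale $\sqrt\Lambda\,w$. For large $\Lambda$ their mean is at most $h/8$, so the second maximum has $L^2$ norm $O(h)$.

For the first maximum, sum the squares of its terms. Use (4), together with $(x-y)_+^2\le x^4/y^2$ for the terms $j\ge2$. Inside block $k$ we have $d_t\le\max\{D_k,F_k\}+\chi_k$. Hence
$$\Delta\lesssim\Lambda+\sqrt{1+\Delta}+(1+\Delta)/\Lambda,$$
with a constant independent of $\Lambda$. Fixing $\Lambda$ large gives $\Delta\lesssim1$, and (4) completes the proof. ∎

### Proof of Theorem 2

We choose a small absolute constant $p_0$, then $M$, then $\Lambda$, and set $C_*=4\Lambda^2$. In Steps 1–5, the constants $c$ and $C$ do not depend on $M$ or $\Lambda$. "The past" includes the target's past positions.

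**Step 1: looks.** Both factors of $\mu$ are nonincreasing, and $\mu(a)\ge e^{-1/2}/2$. Since $R(2a)=R(a)+\kappa a$ and $S+R(2a)\le3S$,
$$\log\frac{\mu(a)}{\mu(2a)}\ge\frac{\kappa a}{3S}+\frac{a^2}{6S}\ge\frac{a}{6(\theta+a)} .$$

Call a test *wrong* if it is negative although the target stayed within $a$, or positive although the target stayed beyond $2a$. Condition on the past and on the target's entire path. By Hoeffding's inequality and $V\ge\max\{1,\theta\}$, a test is wrong with probability at most
$$\exp\big(-cNa^2/(\theta+a)^2\big)\le e^{-c\Lambda}.$$

From now on lengths are in units of $10a$. The target's displacement over a period has covariance $\eta^2I$, where $\eta^2\lesssim1/\Lambda$. We take $\Lambda$ large enough that $20M\eta^2\le1$.

Call a look *faithful* if none of its tests is wrong. Call a period *calm* if the target stays within $1/20$ of its position at the start of the period. There is a number $p$, tending to $0$ as $\Lambda\to\infty$, with the following properties.

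- Given the past and the target's entire path, a look is unfaithful with probability at most $p$.
- Given the past, a period fails to be calm with probability at most $p$.

A point returned by a faithful look is within $1/5$ of the target at some step of that period. A faithful look in a calm period returns a point if the target starts within 1 of its centre.

Call an execution of Scan$_k(y)$, with $\rho=2^k$, *good* if:

- (a) the target stays within $\rho/20$ of its initial position;
- (b) any returned point is within $\rho/2$ of the target's final position;
- (c) a point is returned if the target starts within $\rho$ of $y$.

We prove by induction on $k$ that, given any past, Scan$_k$ is good with probability at least $1-p_0$. For $k=0$ the failure probability is at most $2p$.

**Step 2: Track is stable.** Assume the claim for all indices below $k$, and stop Track if it reaches index $k$. At the start of a call with scale $\rho$, let $e=|X-y|$ and
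$$W=\begin{cases}\rho,&e\le\rho,\\ 4e^2/\rho,&e>\rho.\end{cases}$$
Each of $\rho$, $e$ and $e^2/\rho$ is at most $W$. Let $W'$ be the value after the call.

If a good call returns a point, then $W'=\max\{1,\rho/2\}$. If a good call returns nothing, then $e>\rho$ and
$$W'\le\max\{2\rho,\ 2(1.05e)^2/\rho\}\le0.6\,W.$$
For any call, $W'\le C(1+\zeta)^2W$, where $\rho\zeta$ is the target's largest displacement during the call. Each conditional moment of $\zeta$ is bounded by an absolute constant. By Cauchy–Schwarz, a small absolute $p_0$ gives
$$\mathbb E\big[W'^{12};\,W'>1\mid\text{past}\big]\le\begin{cases}W^{12}/2,&W>1,\\ C\sqrt p,&W=1.\end{cases}$$

A *cycle* starts when $W=1$. It ends at the next return to $W=1$, or when Track is stopped. Number its calls $i=0,1,\dots$, and set $W_i=0$ after it ends. Then $\mathbb EW_i^{12}\le C\sqrt p\,2^{-i}$ for $i\ge1$.

Let $L$ be the cycle's length in periods, $L'=L\mathbf 1_{\{L>1\}}$, and $\Xi=\sum_iW_i^2(1+\zeta_i)^2$. Minkowski's inequality gives, conditionally on the past at the start of the cycle,
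$$\|\Xi\|_6\le C,\qquad L\le20M\,\Xi,\qquad\|L'\|_2\le CMp^{1/12}.\tag{5}$$

**Step 3: true launches are often accepted.** Call a launch *true* if the target is within 1 of the returned point at the end of the launching look. We show that a true launch in Scan$_k$ is accepted with conditional probability at least $1/2$. This is immediate if $n=1$.

If $n\ge2$, the new copy of Track starts with $W=1$ and uses only indices below $k$. Each of its one-period cycles is a hit. The Hájek–Rényi–Chow inequality states that a martingale with $S_0=0$ satisfies
$$\mathbb P(\exists i:|S_i|\ge\lambda i)\le\lambda^{-2}\sum_i i^{-2}\,\mathbb E(S_i-S_{i-1})^2 .$$
Apply it to the conditionally centred sums of the variables $L'_h$ of successive cycles. By (5), for small $p$ we have $\sum_{h\le i}L'_h\le i/4$ for all $i$, with probability at least $1/2$.

On this event, consider the end of a period in cycle $i$. Let $U$ be the number of completed one-period cycles. Then $1+U\ge7i/8$. There are at least $1+U$ hits, and the elapsed time is at most $1+U+i/4\le2(1+U)$. So the confirmation is never rejected.

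**Step 4: a pass accepts with probability at least $c/\rho$.** Suppose the target starts the pass within $2\rho$ of $y$. Let $H$ count the indices $i$ such that the period scheduled for look $i$ is calm and begins with the target within 1 of $y_i$. The variable $H$ depends only on $z$ and the target's path.

Each $y_i$ is independent of that path. It is uniform on a square of area $64\rho^2$ that contains $y+[-3\rho,3\rho]^2$. Thus $\mathbb EH\ge c/\rho$.

If both $i$ and $i+h$ are counted, the target moves at least $h-2$ in $4h$ periods. The probabilities of these displacements are summable in $h$, so $\mathbb EH^2\le C/\rho$. Hence
$$\mathbb P(H\ge1)\ge c/\rho.\tag{6}$$

Suppose $H\ge1$ but the pass has neither a true launch nor an acceptance. Let $i$ be the first counted index. One of three events occurs.

*(i) Look $i$ is performed and is unfaithful.* This has probability at most $p\,\mathbb P(H\ge1)$.

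*(ii) Look $i$ is skipped because of a launch by a faithful look $i'$.* That launch is not true, so its period is not calm. The target also comes within 2 of $y_{i'}$ in that period. Average over $z$, apply Cauchy–Schwarz, and sum over $i'$. The probability is at most $C\sqrt p/\rho$.

*(iii) Look $i$ is skipped because of a launch by an unfaithful look $i'$.* Number the periods from look $i'$, starting at 1. Let $j$ be the first period in which the target comes within $2j$ of $y_{i'}$. For fixed $i'$, this index depends only on $z$ and the target's path. It takes a given value $j$ with probability at most $Cj^2/\rho^2$.

Since $i$ is counted, $j\le4(i-i')+1$. Since look $i$ is skipped, the confirmation lasts more than $i-i'$ periods, and so more than $h=\lfloor j/4\rfloor$ periods. Its first $h$ periods therefore contain at least $h/2$ hits.

All these hits are unfaithful. Indeed, a point returned in period $h'<j$ is within $h'$ of $y_{i'}$, while the target is farther than $2h'$. Given $z$ and the target's path, the probability is thus at most
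$$\min\{p,(2\sqrt p)^h\}\le\sqrt p\,2^{-h/2}$$
when $p\le1/16$. Summing over $j$ and $i'$ gives $C\sqrt p/\rho$.

For small $p$, these bounds and (6) show that a true launch or an acceptance occurs with probability at least $c/\rho$. Applying Step 3 at the first true launch proves the claim.

**Step 5: the induction closes.** Condition (a) fails with probability $O(M\eta^2)$. By Step 4, the probability that (a) holds and (c) fails is at most $(1-c/\rho)^{M\rho}\le e^{-cM}$.

There are $M\rho^2$ scheduled looks, and $\rho\le10n$. The probability that some confirmation accepts with all $n$ hits unfaithful is at most $M\rho^2(4p)^n\le CMp$. Outside this event, any returned point is within $2(n-1)\le\rho/5$ of a faithful hit. Under (a), its distance from the target's final position is then at most
$$\rho/5+1/5+\rho/10\le\rho/2 .$$
Choosing $M$ and then $\Lambda$ large makes the total failure probability at most $p_0$, uniformly in $k$.

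**Step 6: the error.** Now (5) holds for Track without stopping. During a cycle, the squared estimation error and $d_t^2$ are both at most $C\Xi$. If the cycle containing time $t$ began $j$ periods before the current period, then $20M\Xi\ge j$. By (5),
$$\mathbb E\big[\Xi^4;\,20M\Xi\ge j\mid\text{past}\big]\le CM^2/(1+j)^2 .$$
Summing over $j$ bounds the eighth moments of the error and of $d_t$ by an absolute constant. Restoring the unit $10a=10\Lambda\sqrt V$ proves the theorem. ∎

### Proof of Theorem 3

Let $y=\min\{K,V\}$. Since $J_T\ge2$, we may assume that $y$ exceeds any fixed constant. From $y\le K$ and (2),
$$y^2\le1+R(\sqrt y+\ell).\tag{7}$$

Fix the seed and condition on the past up to a time $t_0=T-n$. For $t>t_0$, let $X'_t$ be the image of $X_t$ under a rigid motion determined by earlier measurements. Let $P$ be the law of $(X,Z)$, and let $P'$ be the law of $(X',Z)$, where $Z$ is still generated by $X$.

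Write $\beta_t$ for the conditional mean of $X'_{t+1}-X'_t$. Put $R_t=R(d_t)$ and $R'_t=R(|X'_t-r_t|)$. The chain rule for relative entropy gives
$$\mathrm{KL}(P'\|P)=\sum_t\mathbb E\left[\frac{|\beta_t|^2}{2}+\frac{|X'_t-X_t|^2}{2R'_t}+\frac{R_t}{R'_t}-1-\log\frac{R_t}{R'_t}\right].\tag{8}$$

Suppose that (8) is at most $1/50$ and that $|X'_T-X_T|\ge2u$ with probability at least $0.9$. Consider the events $|X_T-\hat X_T|<u$ and $|X'_T-\hat X_T|<u$. Their probabilities sum to at most $1.1$, and by Pinsker's inequality they differ by at most $0.1$. Hence $|X_T-\hat X_T|\ge u$ with probability at least $0.4$.

It remains to construct $X'$ with $u^2\gtrsim y$. Let $\alpha$ be a small absolute constant.

**Case 1: $y>2\ell^2$.** Then $\theta\ge y/2$ and $\sqrt y+\ell\le\theta$. So (7) gives $\delta_1^2\ge y^2/4$. Take $n=\lfloor y\rfloor$ and
$$X'_t=X_t+\alpha(t-t_0)e_1/\sqrt n .$$
We have $|R_t/R'_t-1|\le\alpha\sqrt n/\theta\le1/2$. Thus (8) is at most
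$$C\alpha^2\left(1+n^2/\delta_1^2+n^2/\theta^2\right)\le C\alpha^2,$$
and $u=\alpha\sqrt n/2$ works.

**Case 2: $y\le2\ell^2$.** Then $\ell$ is large, $s=1/\ell$, and (7) gives $R(\ell)\ge y^2/4$. Take $n=\lfloor\alpha y\rfloor$ and $m=\lfloor\ell^2/8\rfloor\le t_0$.

In the $m$ steps before $t_0$, the robot moves at most $\ell/8$. The target's displacement over those steps has density at most $1/(2\pi m)$. So $d:=d_{t_0}\ge\ell/8$ with probability at least $1/2$. Condition on such a past.

Let $\varphi=\alpha\sqrt n/d$, and let $Q_t$ be the rotation by the angle $\varphi(t-t_0)/n$. Define
$$X'_t=r_t+Q_t(X_t-r_t).$$
Then $R'_t=R_t$, and
$$X'_{t+1}-X'_t=Q_{t+1}v_t+(Q_{t+1}-Q_t)(X_t-r_t)+(I-Q_{t+1})(r_{t+1}-r_t).$$
Hence $|\beta_t|\le\varphi d_t/n+\varphi s$ and $|X'_t-X_t|\le\varphi d_t$.

After $t_0$, the robot moves at most $2\alpha\ell$, and the target's root-mean-square displacement is at most $2\sqrt\alpha\,\ell$. So $\mathbb Ed_t^2\lesssim d^2$, and $d_T\ge d/2$ with probability at least $0.9$.

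Both $R(x)$ and $x^2/R(x)$ are nondecreasing, which gives $d_t^2/R(d_t)\le(d_t^2+\ell^2)/R(\ell)$. Thus (8) is at most
$$C\alpha^2\left(1+n^2s^2/d^2+n^2/R(\ell)\right)\le C\alpha^2 .$$
When $d_T\ge d/2$, we have $|X'_T-X_T|\ge\varphi d/4$. So $u=\alpha\sqrt n/8$ works. ∎

### Proof of Theorem 4

We choose a small absolute constant $c_1$, and then a much smaller $c_*\le c_1^2/2$. The assumption $B^2\le c_*(\ell^2+\theta)$ leaves two cases:

- **(A)** $B\le c_1\ell$;
- **(B)** $B>c_1$ and $B^2\le2c_*\theta$.

In case (A), $R(\sqrt K+\ell)=R_\infty$. In case (B), $\varepsilon:=B/\theta\le2c_*/c_1\le1/4$, and all variances lie in $[(1-\varepsilon)R_\infty,R_\infty]$. In both cases $K\asymp1+\sqrt{R_\infty}$.

By Theorem 3, we may assume that $K/V$ exceeds any fixed constant. Let $b=\lceil c_1\ell^2\rceil$, and let $n$ be a multiple of $b$ between $K/200$ and $K/100$. Then $n/b$ and $n/B^2$ are large.

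Reveal the past up to time $T-n$. Relabel that time as 0 and place the origin at the target. Form a reference model by subtracting the mean $X_t$ from every measurement whose variance is at least $R_\infty/2$. Its relative entropy from the true model is at most
$$\sum_{t\le n}\mathbb E|X_t|^2/R_\infty\le2n^2/R_\infty .$$
The total variation distance is therefore at most $1/32$. It suffices to prove, in the reference model, that
$$\mathbb P\big(|X_n-\hat X_n|\ge c\sqrt n\big)\ge1/16.\tag{9}$$

**Case (A).** Call the event $d_t<B$ a *sighting*, and reveal $X_t$ at every sighting. All other measurements are independent noise, which we include in the seed and fix. Divide time into blocks of $b$ steps.

Let $G$ be a disc of radius $5\sqrt{c_1b}$, and define $\omega$ by
$$\omega b=\int_{\mathbb R^2}\mathbb P_x(\text{Brownian motion visits }G\text{ by time }b)\,dx .$$
By scaling, $\omega$ depends only on $c_1$. Planar Brownian motion does not hit points, so $\omega\to0$ as $c_1\to0$. Take $\omega\le1/6$.

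Within one block the robot's positions differ by at most $s(b-1)\le c_1\ell$. All sightings in the block thus occur in a translate of $G$ known at its start. If the target's initial density is at most $h$, a sighting has probability at most $\omega bh$.

We now give the robot further information. After a block with a sighting, reveal the target's path through the end of that block. Call a revealed state *safe* if the conditional probability of a sighting in the next block is at most $1/4$. After an unsafe state, reveal the next block as well.

An unsafe state is followed by a safe one with probability at least $1/2$. If $b=1$, every revealed state is safe, because $B^2/2\le1/4$. If $b\ge2$, then $2sb+B\le5c_1\ell\le5\sqrt{c_1b}$. A sighting in the second block after a revealed state then has probability at most $\omega/(2\pi)$, and Markov's inequality proves the claim.

Start from a safe state. Until the next sighting, the robot's path is deterministic. Let $\Gamma(A)$ be the probability of no sighting in $A$ blocks. Ignoring the restriction in the last $\lceil A/2\rceil$ blocks shows that the surviving density after $A\ge1$ blocks is at most $\Gamma(\lfloor A/2\rfloor)/(\pi Ab)$.

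We claim that $\Gamma(\lfloor A/2\rfloor)\le2\Gamma(A)$. Whenever this holds, the conditional density after $A$ blocks is at most $1/(Ab)$. The conditional probability of a sighting in the next block is then at most $\omega/A$. The claim holds for $A=1$ by safety. For $A\ge2$, induction gives
$$\frac{\Gamma(A)}{\Gamma(\lfloor A/2\rfloor)}\ge1-\sum_{j=\lfloor A/2\rfloor}^{A-1}\frac{\omega}{j}\ge1-2\omega\ge\frac12 .$$

Set $Y=0$ in an unsafe state. Otherwise set $Y=1+A$, where $A$ is the number of blocks since the last revealed state. The bounds above show that $Y$ increases by at least $1/2$ per block in conditional expectation.

After $m=n/b$ blocks, $\mathbb EY\ge m/2$ and $Y\le m+1$. Hence $A\ge m/8$ with probability at least $1/8$. On that event the posterior density is at most $8/n$, so every disc of radius $\sqrt n/8$ has posterior mass at most $\pi/8<1/2$. This proves (9).

**Case (B).** For a finite signed measure $\nu$ with Fourier transform $\hat\nu$, define
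$$\Phi(\nu)=\int|\hat\nu(k)|^2e^{-B^2|k|^2}\frac{dk}{|k|},\qquad\Psi(\nu)=\int|\hat\nu(k)|^2e^{-B^2|k|^2}|k|\,dk .$$
Then $\Phi(\nu)\le C\|\nu\|_1^2/B$.

Let $\nu$ be a probability measure. Splitting the integral at $|k|=\lambda$ gives $\Phi\le2\pi\lambda+\Psi/\lambda^2$, so
$$\Phi(\nu)\le C\Psi(\nu)^{1/3}.\tag{10}$$
For a disc $G_w$ of radius $w$, bounding its indicator by a Gaussian gives $\nu(G_w)\le Cw^2\int|\hat\nu|e^{-w^2|k|^2}dk$. By Cauchy–Schwarz,
$$\nu(G_B)^2\le CB^3\Psi(\nu),\qquad\nu(G_w)^2\le Cw\,\Phi(\nu)\quad(w\ge B).\tag{11}$$

Let $\nu_t$ and $\nu_t^+$ be the conditional laws of $X_t$ before and after the measurement at time $t$. Since $\hat\nu_t=e^{-|k|^2/2}\hat\nu_{t-1}^+$,
$$\Phi(\nu_{t-1}^+)-\Phi(\nu_t)\ge\Psi(\nu_t).\tag{12}$$

Next we bound the effect of a measurement. Rescale the measurements so that $R_\infty=1$. Let $f_x$ be the measurement density when $X_t=x$, and let $\bar f=\int f_x\,\nu_t(dx)$. Outside the disc $G_B$ about $r_t$, the density $f_x$ equals the standard Gaussian density $f$. We have
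$$|f_x(z)-f(z)|\le C\varepsilon(1+|z|^2)e^{-|z|^2/2},\qquad\bar f(z)\ge ce^{-2|z|^2/3},$$
so $\int(f_x-f)^2/\bar f\le C\varepsilon^2$. Bayes' rule gives
$$\|\nu_t^+-\nu_t\|_1\le\frac{2}{\bar f(Z_t)}\int_{G_B}|f_x(Z_t)-f(Z_t)|\,\nu_t(dx).$$
Given the earlier measurements, the mean square of this quantity is at most $C\varepsilon^2\nu_t(G_B)^2$.

The functional $\Phi$ is quadratic, and $\nu_t^+$ has conditional mean $\nu_t$. By (11),
$$\mathbb E\Phi(\nu_t^+)-\mathbb E\Phi(\nu_t)=\mathbb E\Phi(\nu_t^+-\nu_t)\le C\varepsilon^2B^2\,\mathbb E\Psi(\nu_t)\le\tfrac12\mathbb E\Psi(\nu_t),\tag{13}$$
where the last step uses $\varepsilon B\le2c_*$.

Put $\phi_t=\mathbb E\Phi(\nu_t^+)$ and $\psi_t=\mathbb E\Psi(\nu_t)$. By (12) and (13), $\phi_t\le\phi_{t-1}-\psi_t/2$. Since $\phi_0\le C/c_1$, both sequences are bounded by absolute constants. Then (10), (13) and Jensen's inequality give $\phi_t\le C\psi_t^{1/3}$. Consequently
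$$\phi_t+c\phi_t^3\le\phi_{t-1},$$
which implies $\phi_n\le C/\sqrt n$.

By (11), for $w\ge B$,
$$\mathbb P(|X_n-\hat X_n|\le w)\le C(w/\sqrt n)^{1/2}.$$
Take $w$ to be a small constant times $\sqrt n$, which is allowed because $n/B^2$ is large. This proves (9). ∎

### Proof of Theorem 6

By induction, $\sigma_t$ is at most the fixed point of the recursion with $\hat R_t=R_\infty$. That fixed point is at most $1+\sqrt{R_\infty}$. Hence $g_t\le\bar g:=(1+\sqrt{R_\infty})/\delta_1^2$.

If $\bar g\ge1$, the claim follows from $J_t\ge2$. Otherwise, since $g_t$ does not depend on $\xi_t$ or $v_t$, the error $E_t=X_t-\hat X_t$ satisfies
$$\mathbb E|E_{t+1}|^2\ge(1-\bar g)^2\,\mathbb E|E_t|^2+2 .$$
The lower limit is therefore at least $2/(1-(1-\bar g)^2)\ge1/\bar g$. ∎

### Proof of Theorem 7

Here $V=\ell^2$ and $K^2\ge\kappa\ell\ge\ell^4$, so Theorem 5 gives the claim for one robot.

For three robots, let robot 0 run Algorithm 1 and let robots 1 and 2 copy its moves. By Theorem 2, all three distances $d^i_t$ have $L^8$ norm $O(\ell)$. Put
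$$Y^i_t=|Z^i_t-r^i_t|^4/(8\kappa^2).$$
At distance $d$, this statistic has mean $d^2+d^3/\kappa+d^4/(8\kappa^2)$ and variance $O(d^4+d^8/\kappa^4)$.

The $i$th coordinate of $X_t-r^0_t$ equals $\big((d^0_t)^2-(d^i_t)^2+\ell^2\big)/(2\ell)$. Define
$$\tilde Z_t=r^0_t+\sum_{i=1}^2\frac{Y^0_t-Y^i_t+\ell^2}{2\ell}\,e_i .$$
Then $\tilde Z_t-X_t$ is the sum of a bias of $L^2$ norm $O(1)$ and a martingale difference of $L^2$ norm $O(\ell)$.

Apply (3) to $\tilde Z_t$ with gain $1/\ell$. The process noise and the martingale differences each contribute $O(\ell)$ to the mean-square error, and the bias contributes $O(1)$. ∎
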